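# As Tight as Gaussian – MMD Estimation with Arbitrary Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how tightly an estimator of the maximum mean discrepancy (MMD) can concentrate, and how much a closed-form mean embedding helps. Assuming only $\mathbb E k(x,x')^2<\infty$, we construct a polynomial-time estimator whose error, with probability $1-e^{-u}$, is at most an absolute constant times
$$\sqrt{\big(\sqrt u\,\|\Sigma\|_{\rm HS}+u\|\Sigma\|\big)/N},$$
where $\Sigma$ is the covariance operator of the features. This is the error one would have if the features were Gaussian. Earlier estimators for heavy-tailed features pay $\operatorname{tr}\Sigma$ or $u\|\Sigma\|_{\rm HS}$ in place of the first term. The estimator tolerates $u$ adversarial outliers and extends to every U-statistic of order two.

We also bound its error when nothing beyond the existence of the embedding is assumed. A local minimax lower bound matches this bound for every kernel and every known target, outside an explicit regime of very high dimension. Compared with $N$ simulated draws, a closed-form embedding is then worth at most a constant factor. For the exponential kernel and a Gaussian target we find the exact rate, which has a phase transition.

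## 1 INTRODUCTION

A kernel maps each probability distribution to a point of a Hilbert space, its mean embedding (Smola et al., 2007). The distance between two such points is the maximum mean discrepancy (MMD; Gretton et al., 2012). It is a standard statistic in hypothesis testing and a standard loss in model calibration. Both uses need error bounds that hold with high probability.

Chamakh and Szabó (2021) studied such bounds when the embedding of the target has a closed form. For bounded kernels, their semi-explicit estimator improves the constant in the exponent of the classical bound. For the unbounded kernel $e^{bxy}$ they obtained polynomial tail bounds, under a moment condition that excludes Gaussian data, and a worst-case lower bound of order $N^{-1/2}$. Lower bounds of this order also hold for radial kernels (Tolstikhin et al., 2016) and on general domains (Cribeiro-Ramallo et al., 2026). None of these results identifies the best error for a given kernel, target and confidence level.

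There is a natural benchmark. If the features were Gaussian with covariance $\Sigma$, the squared error of the MMD estimate at confidence $1-e^{-u}$ would be of order
$$\frac{\sqrt u\,\|\Sigma\|_{\rm HS}+u\|\Sigma\|}{N}\tag{1}$$
(Laurent and Massart, 2000; Laurent et al., 2012). Kernel features are rarely Gaussian, and the available bounds fall short of (1):

- Exponential inequalities for U-statistics (Giné et al., 2000) and the kernel bounds of Blanchard and Fermanian (2023) need boundedness, and have extra terms that depend on the bound.
- Median-of-means versions of degenerate U-statistics (Joly and Lugosi, 2016) need only two moments, but give $u\|\Sigma\|_{\rm HS}/N$.
- The MONK estimator (Lerasle et al., 2019), built on the sub-Gaussian mean estimation of Lugosi and Mendelson (2019), gives $(\operatorname{tr}\Sigma+u\|\Sigma\|)/N$. This is the cost of estimating the whole embedding.

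Our **contributions** are the following.

1. We propose an estimator that attains (1) under a second moment alone (Theorem 2). The same method gives Gaussian-chaos deviations for any square-integrable U-statistic of order two (Theorem 3).
2. We bound its error for every pair of distributions that have embeddings (Theorem 4), and prove a lower bound at each individual kernel and target (Theorem 5). The dependence on the number of outliers is also optimal (Theorem 6).
3. We determine the local minimax rate for the exponential kernel at every centred Gaussian target that has an embedding (Theorem 7).

Section 2 fixes notation, Section 3 describes the estimators, and Section 4 states the results. The supplement contains the proofs and the external statements they use.

## 2 NOTATIONS

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$. For operators and matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_{\rm HS}$ the Hilbert–Schmidt norm, and $\preceq$ the positive semidefinite order. A *line* of a matrix is a row or a column. Subtracting a scalar from a matrix is done entrywise.

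Let $k$ be a measurable kernel on a space $\mathcal X$, with separable reproducing kernel Hilbert space $\mathcal H$ and feature map $\varphi(x)=k(\cdot,x)$. All σ-algebras are countably generated. Every distribution $P$ on $\mathcal X$ is assumed to satisfy $\mathbb E_P\sqrt{k(x,x)}<\infty$, so that $\mu_P=\mathbb E_P\varphi(x)$ exists. We put
$$\Delta=\mu_P-\mu_Q,\qquad \operatorname{MMD}(P,Q)=\|\Delta\|,\qquad Y_P(x)=\varphi(x)-\mu_P .$$

Suppose $\mathbb E k(x,x')^2<\infty$ for independent $x,x'\sim P$. Then $Af=\mathbb E_P[fY_P]$ extends to a bounded map $L^2(P)\to\mathcal H$, and $A^*A$ is the integral operator of the centred kernel. Hence the covariance operator $\Sigma_P=AA^*$ is Hilbert–Schmidt. Its trace may be infinite.

We observe independent i.i.d. samples $x_1,\dots,x_N\sim P$ and $y_1,\dots,y_M\sim Q$. The value $M=\infty$ denotes the *semi-explicit* setting, in which $\mu_Q$ and $\|\mu_Q\|^2$ are known. We set
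$$\Gamma=\Sigma_P/N+\Sigma_Q/M,$$
omitting the second term when $M=\infty$. The confidence parameter $u$ is a positive integer. "With $u$ outliers" means that an adversary who has seen the data may replace any $u$ observations.

## 3 MMD ESTIMATORS

### 3.1 Existing Semi-Explicit Estimator

The unbiased estimator of Chamakh and Szabó (2021) is the U-statistic
$$\frac1{N(N-1)}\sum_{i\ne j}\langle\varphi(x_i)-\mu_Q,\ \varphi(x_j)-\mu_Q\rangle .\tag{2}$$

It can miss (1) by a polynomial factor even for a bounded kernel. Take $k(x,y)=\mathbb 1\{x=y\}$, let $P=Q$ be uniform on $N$ points, and let $u\asymp N^{2/3}$. With probability greater than $e^{-u}$, the first $\lfloor u/\log N\rfloor$ observations coincide. For large $N$, (2) is then $\gtrsim N^{-2/3}/\log^2N$, whereas (1) is of order $N^{-7/6}$.

### 3.2 Proposed Pruned Estimator

Put $m=400u$ and $B=50m$. Whenever the estimator is used, we assume $N,M\ge 2B$. We have not tried to optimize numerical constants.

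Split the first sample into $2B$ blocks of size $n=\lfloor N/2B\rfloor$ and the second into $2B$ blocks of size $n'=\lfloor M/2B\rfloor$, discarding the remainders. Let $Z_a$ be the average of $\varphi$ over the $a$-th block of the first sample, minus the same average for the second sample. If $M=\infty$, subtract $\mu_Q$ instead. Form the $B\times B$ matrix
$$G_{ij}=\langle Z_i,Z_{B+j}\rangle .$$

**Algorithm** $\operatorname{Prune}(G)$. Give every line one unit of credit. While at most $6m$ lines have been deleted, repeat:

1. Let $\bar G$ be the mean entry of the remaining submatrix, and let $A$ be that submatrix minus $\bar G$.
2. Compute $s=\|A\|$ and unit vectors $\mathbf x,\mathbf y$ with $A\mathbf y=s\mathbf x$ and $A^\top\mathbf x=s\mathbf y$. Record $(s,\bar G)$.
3. Subtract $t\mathbf x_i^2$ from the credit of each remaining row $i$ and $t\mathbf y_j^2$ from that of each remaining column $j$. Here $t$ is the largest value that keeps all credits nonnegative.
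4. Delete the lines whose credit is zero.

Return the recorded $\bar G$ with the smallest $s$.

Our estimators of $\operatorname{MMD}^2$ and $\operatorname{MMD}$ are
$$\hat\theta_u=\operatorname{Prune}(G),\qquad \widehat{\operatorname{MMD}}_u=\sqrt{\max(\hat\theta_u,0)} .$$
They use the usual quadratic number of kernel evaluations, followed by $O(u)$ singular value decompositions of order $O(u)$. Their only tuning parameter is $u$.

## 4 RESULTS

### 4.1 Concentration of the Pruned Estimator

We first recall the median-of-means guarantee for unbounded kernels.

**Theorem 1 (MONK; Lerasle et al., 2019).** *Let $M=N$, let $u\le cN$ for a small absolute constant $c$, and assume $\mathbb Ek(x,x)<\infty$ under $P$ and $Q$. Some estimator of $\operatorname{MMD}(P,Q)$ has error $\lesssim(\operatorname{tr}\Gamma+u\|\Gamma\|)^{1/2}$ with probability at least $1-e^{-u}$.*

Our main result removes the trace.

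**Theorem 2 (Gaussian-chaos concentration – any kernel).** *Assume $\mathbb Ek(x,x')^2<\infty$ under $P$, and also under $Q$ if $M<\infty$. With probability at least $1-e^{-u}$, even with $u$ outliers,*
$$|\hat\theta_u-\operatorname{MMD}^2(P,Q)|\lesssim\sqrt{u\langle\Delta,\Gamma\Delta\rangle}+\sqrt u\,\|\Gamma\|_{\rm HS}+u\|\Gamma\|,$$
$$|\widehat{\operatorname{MMD}}_u-\operatorname{MMD}(P,Q)|\lesssim\big(\sqrt u\,\|\Gamma\|_{\rm HS}+u\|\Gamma\|\big)^{1/2}.$$

**Remarks:**

- Since $2\sqrt u\|\Gamma\|_{\rm HS}\le\operatorname{tr}\Gamma+u\|\Gamma\|$, the order is never worse than in Theorem 1. The gain can be polynomial. If $P=Q$, $\Sigma_P=I_d$ and $u\asymp\sqrt d$, our squared error is of order $d^{3/4}/N$. Theorem 1 and Joly and Lugosi (2016) both give $d/N$.
- When $P=Q$, each entry of $G$ has noise of order $u\|\Gamma\|_{\rm HS}$. We show that, after a few lines are deleted, the operator norm of the noise is as small as it would be for Gaussian features. Averaging such a submatrix gains the factor $\sqrt u$.
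- The proof combines three known tools. Lemma 2 is a form of the cut-norm sampling bound of Rudelson and Vershynin (2007). Grothendieck factorization was used to find a submatrix of small norm by Le et al. (2017). $\operatorname{Prune}$ is a deterministic variant of the spectral filter of Acharya et al. (2022) for corrupted Erdős–Rényi graphs.

Positive definiteness is not essential. Let $z_1,\dots,z_N$ be i.i.d. and let $h$ be symmetric with $\mathbb Eh(z,z')^2<\infty$. Write its Hoeffding decomposition as
$$h(z,z')=\theta+h_1(z)+h_1(z')+h_2(z,z'),$$
and let $\|h_2\|_{\rm op}$ be the norm of the integral operator of $h_2$ on $L^2$. Let $G_{ij}$ be the average of $h$ over block $i$ times block $B+j$.

**Theorem 3 (Gaussian-chaos concentration – any U-statistic of order two).** *With probability at least $1-e^{-u}$, even with $u$ outliers,*
$$|\operatorname{Prune}(G)-\theta|\lesssim\|h_1\|_2\sqrt{\frac uN}+\frac{\sqrt u\,\|h_2\|_2+u\|h_2\|_{\rm op}}N .$$

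For degenerate $h$, this is the bound of Giné et al. (2000) with both of its sup-norm terms removed.

We now drop the second moment as well. For $\eta=u/N\le1$ and $Y=Y_P$, define
$$\begin{aligned}
\omega&=\sup\{\|\mathbb E_P[fY]\|:\ |f|\le1,\ \mathbb E_Pf^2\le\eta\},\\
R&=\inf\{t\ge0:\ P(\|Y\|>t)\le\eta\},\\
H&=\big\|\mathbb E_P[Y\otimes Y\,\mathbb 1\{\|Y\|\le R\}]\big\|_{\rm HS},\\
\rho_{N,u}(P)&=\omega+\big(H\sqrt u/N\big)^{1/2}.
\end{aligned}\tag{3}$$
All four are finite. We set $\rho_{\infty,u}=0$, and call a function $f$ *admissible* if it satisfies the constraints defining $\omega$.

**Theorem 4 (Concentration – no further moments).** *Let the first sample be drawn from any distribution $\tilde P\le2P$, for instance from $P$ itself. With probability at least $1-e^{-u}$, even with $u$ outliers,*
$$|\widehat{\operatorname{MMD}}_{10u}-\operatorname{MMD}(\tilde P,Q)|\lesssim\rho_{N,u}(P)+\rho_{M,u}(Q).$$

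For example, suppose $\mathbb E\|Y\|^p\le1$ for some $p\in(1,2]$. Hölder's and Markov's inequalities then give $\rho_{N,u}(P)\le2(u/N)^{1-1/p}$.

### 4.2 Minimax Lower Bounds

Fix $k$ and $Q$. Let $\mathcal R_{N,u}(Q)$ be the infimum of all $t$ for which some estimator $T(x_1,\dots,x_N)$ satisfies
$$P^N\big(|T-\operatorname{MMD}(P,Q)|>t\big)\le e^{-u}\quad\text{for every distribution }P\le2Q .$$
The estimator may use complete knowledge of $Q$. Likelihood-ratio neighbourhoods of this kind were used for scalar means by Dang et al. (2023).

**Theorem 5 (Local minimax rate – any kernel, any target).** *Let $2\le u\le N$, and let $\omega,R,H$ be given by (3) for $Q$. Then, with $0/0=0$,*
$$\mathcal R_{N,u}(Q)\gtrsim\omega+\min\Big\{\big(H\sqrt u/N\big)^{1/2},\ H/R\Big\}.$$
*Consequently, if $N\ge4\cdot10^5u$ and $NH\ge\sqrt uR^2$, then $\mathcal R_{N,u}(Q)\asymp\rho_{N,u}(Q)$.*

**Remarks:**

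- **Value of the closed form.** The upper bound is Theorem 4 with $P=Q$, and it already holds with $M=N$. Under the two conditions above, $N$ draws from $Q$ are therefore as good as knowing $Q$, up to an absolute constant.
- **The benchmark is optimal.** Suppose $\mathbb E_Qk(x,x)<\infty$ and $\Sigma_Q\neq0$. As $\eta\to0$ we have $\omega^2/\eta\to\|\Sigma_Q\|$, $H\to\|\Sigma_Q\|_{\rm HS}$ and $R^2\eta\to0$. Once $u/N$ is below a threshold depending on $(k,Q)$, it follows that $\mathcal R_{N,u}(Q)^2$ equals (1) up to absolute constants.
- **The remaining regime.** If $NH<\sqrt uR^2$, the bounds need not match, but the unmatched term is at most $R\sqrt u/N$. Some exception is necessary. For $k(x,y)=\mathbb 1\{x=y\}$ and $Q$ uniform on $d\gg N^2$ points, every $P\le2Q$ is within MMD distance $d^{-1/2}\ll\rho_{N,u}(Q)$ of $Q$.
- The proof uses Ingster's mixture method (Ingster and Suslina, 2003). A $\sqrt u$ dependence was previously found for testing discrete distributions in total variation (Diakonikolas et al., 2018).

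Both terms of (1) are also needed when $u$ counts outliers.

**Theorem 6 (Minimax rate – outliers).** *Let $k(x,y)=x^\top y$ on $\mathbb R^d$, $Q=\delta_0$, $\lambda>0$ and $\max(\sqrt{du},u)\le N$. For every estimator there are a distribution $P$ with $\Sigma_P\preceq\lambda I_d$ and an adversary with $u$ outliers such that, with probability at least $3/8$, the error in $\operatorname{MMD}(P,Q)$ is $\gtrsim\big(\lambda(\sqrt{du}+u)/N\big)^{1/2}$.*

The construction is a sparse version of that of Paninski (2008). For exactly Gaussian data, outliers cost less (Canonne et al., 2023).

### 4.3 Explicit Rates for the Exponential Kernel

Let $k(x,y)=e^{bxy}$, $Q=\mathcal N(0,\sigma^2)$ and $r=b\sigma^2>0$. The condition $\mathbb E_Q\sqrt{k(x,x)}<\infty$ means $r<1$.

**Theorem 7 (Minimax rate – exponential kernel).** *For each $r\in(0,1)$ there is $c_r>0$ such that the following holds for $2\le u\le c_rN$ and $\ell=\log(N/u)$. Up to factors depending only on $r$, $\mathcal R_{N,u}(Q)$ equals*
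$$\begin{cases}\sqrt{u/N},&r<1/2,\\[2pt] \sqrt{u/N}+u^{1/4}\ell^{1/8}/\sqrt N,&r=1/2,\\[2pt] (u/N)^{1-r}\,\ell^{-r/2},&r>1/2.\end{cases}$$
*The estimator $\widehat{\operatorname{MMD}}_{10u}$ attains these rates for every $M\in[N,\infty]$.*

Thus the root-$N$ rate of Chamakh and Szabó (2021) extends to Gaussian data, with sub-Gaussian confidence bounds, when $b\sigma^2<1/2$. For $b\sigma^2\ge1/2$, no estimator attains it uniformly near the target.

# Supplementary Material

Section A contains the proofs. Section B lists the external statements.

## A PROOFS

### A.1 Pruning a Corrupted Matrix

**Lemma 1.** *Suppose that deleting some set of at most $m$ lines from $G-\theta$ leaves a matrix of norm at most $\tau$. Then $|\operatorname{Prune}(G)-\theta|\le4\tau/B$.*

*Proof.* Call these lines bad and the others good. Each round deletes a line, so the algorithm stops.

Consider one round. Let $I,J$ be the remaining rows and columns, and $I_0,J_0$ their good parts. Both good parts have at least $B-7m=43m$ elements, so $q:=\sqrt{|I_0||J_0|}\ge43m$. The entries of $A$ sum to zero, and therefore
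$$|\mathbf 1_{I_0}^\top A\mathbf 1_{J_0}|\le|\mathbf 1_{I\setminus I_0}^\top A\mathbf 1_J|+|\mathbf 1_{I_0}^\top A\mathbf 1_{J\setminus J_0}|\le s\sqrt{2mB}=10ms .$$
The restriction $A_0$ of $A$ to $I_0\times J_0$ is $(\theta-\bar G)\mathbf 1\mathbf 1^\top$ plus a matrix of norm at most $\tau$. Hence $q^2|\theta-\bar G|\le q\tau+10ms$, which gives
$$q|\theta-\bar G|\le\tau+s/4,\qquad\|A_0\|\le2\tau+s/4.\tag{4}$$

Suppose $s>8\tau$, so that $\|A_0\|<s/2$. Split $\mathbf x=\mathbf x_0+\mathbf x_b$ and $\mathbf y=\mathbf y_0+\mathbf y_b$ into good and bad coordinates, and put $\alpha=\|\mathbf x_b\|^2+\|\mathbf y_b\|^2$. The singular vector equations give
$$s/2>\mathbf x_0^\top A\mathbf y_0=s-s\alpha+\mathbf x_b^\top A\mathbf y_b\ge s(1-3\alpha/2).$$
So $\alpha>1/3$. The round removes credit $2t$ in total, and more than one sixth of it comes from bad lines.

The bad lines start with at most $m$ units of credit. If every round had $s>8\tau$, less than $6m$ units would be removed altogether. Fewer than $6m$ lines would be deleted, and the algorithm could not have stopped. Hence the smallest recorded $s$ is at most $8\tau$. For that round, (4) gives $|\theta-\bar G|\le3\tau/(43m)\le4\tau/B$. ∎

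### A.2 The Block Matrix

For a matrix $W$, let $\|W\|_{\infty\to1}$ be the maximum of $\mathbf s^\top W\mathbf t$ over sign vectors $\mathbf s,\mathbf t$. Let $\zeta,\zeta',\zeta_1,\dots,\zeta_{2B}$ be i.i.d. For a function $g$ of two variables, put
$$\|g\|_\square=\sup_{|v|,|w|\le1}\mathbb E[v(\zeta)g(\zeta,\zeta')w(\zeta')].$$

**Lemma 2.** *If $g\in L^2$ and $W_{ij}=g(\zeta_i,\zeta_{B+j})$, then $\mathbb E\|W\|_{\infty\to1}\le B^2\|g\|_\square+4B^{3/2}\|g\|_2$.*

*Proof.* For a sign vector $\mathbf s$, let $f_{\mathbf s}=\sum_{i\le B}\mathbf s_ig(\zeta_i,\cdot)$. Then $\|W\|_{\infty\to1}=\max_{\mathbf s}\sum_j|f_{\mathbf s}(\zeta_{B+j})|$. Apply Theorem B1 conditionally on $\zeta_1,\dots,\zeta_B$:
$$\mathbb E\|W\|_{\infty\to1}\le B\,\mathbb E\max_{\mathbf s}\|f_{\mathbf s}\|_1+2\,\mathbb E\sum_i\Big|\sum_j\epsilon_jW_{ij}\Big|\le B\,\mathbb E\max_{\mathbf s}\|f_{\mathbf s}\|_1+2B^{3/2}\|g\|_2 .$$
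Let $T$ be the integral operator of $g$. By duality, $\max_{\mathbf s}\|f_{\mathbf s}\|_1=\sup_{|w|\le1}\sum_i|(Tw)(\zeta_i)|$, and the supremum can be restricted to a fixed countable family. A second application of Theorem B1 gives
$$\mathbb E\max_{\mathbf s}\|f_{\mathbf s}\|_1\le B\|g\|_\square+2\,\mathbb E\Big\|\sum_i\epsilon_ig(\zeta_i,\cdot)\Big\|_1\le B\|g\|_\square+2\sqrt B\|g\|_2 .\qquad∎$$

**Lemma 3.** *Let $G_{ij}=\theta+g_1(\zeta_i)+g_1(\zeta_{B+j})+g_2(\zeta_i,\zeta_{B+j})$ with $g_1\in L^1$ and $g_2\in L^2$. Put*
$$\Lambda=2\|g_1\|_1+\|g_2\|_\square+4\|g_2\|_2/\sqrt B .$$
*With probability at least $1-e^{-u}$, every matrix $G'$ that agrees with $G$ outside at most $u$ lines satisfies $|\operatorname{Prune}(G')-\theta|\le6400\Lambda$.*

*Proof.* Let $W=G-\theta$ and $\tau=1600B\Lambda$. Let $D$ be the least number of lines whose deletion from $W$ leaves norm at most $\tau$.

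Each of the two $g_1$ terms has expected $\infty\to1$ norm $B^2\|g_1\|_1$. With Lemma 2 this gives $\mathbb E\|W\|_{\infty\to1}\le B^2\Lambda$. So $\|W\|_{\infty\to1}\le2B^2\Lambda$ with probability at least $1/2$.

On that event, take the weights of Theorem B2 and delete the lines of weight above $8/m$. There are at most $m/4$ such lines. What remains has norm at most $2\cdot2B^2\Lambda\cdot8/m=\tau$. Thus $\Pr(D\le m/4)\ge1/2$.

Changing one $\zeta_a$ changes one line, and so changes $D$ by at most one. By Theorem B3, each tail of $D-\mathbb ED$ at distance $t$ has probability at most $e^{-t^2/B}$. The lower tail gives $\mathbb ED\le m/4+\sqrt{B\log2}$. The upper tail then gives
$$D\le m/4+2\sqrt{Bu}\le383u$$
with probability at least $1-e^{-u}$. Adding the $u$ altered lines, we have at most $384u\le m$ bad lines. Lemma 1 applied to $G'$ finishes the proof. ∎

**Lemma 4.** *Let $Z_1,\dots,Z_{2B}$ be i.i.d. integrable elements of $\mathcal H$ with mean $\Delta$ and Hilbert–Schmidt covariance $K$. Let $G_{ij}=\langle Z_i,Z_{B+j}\rangle$ and*
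$$\xi=Z_1-\Delta,\qquad\beta=\sup_{\|v\|\le1}\mathbb E|\langle v,\xi\rangle|,\qquad\varepsilon^2=\beta^2+\|K\|_{\rm HS}/\sqrt B .$$
*With probability at least $1-e^{-u}$, for every $G'$ as in Lemma 3, the value $\hat\theta=\operatorname{Prune}(G')$ satisfies*
$$|\hat\theta-\|\Delta\|^2|\lesssim\mathbb E|\langle\Delta,\xi\rangle|+\varepsilon^2,\qquad\Big|\sqrt{\max(\hat\theta,0)}-\|\Delta\|\Big|\lesssim\varepsilon .$$

*Proof.* Apply Lemma 3 with $\theta=\|\Delta\|^2$, $g_1=\langle\Delta,\xi\rangle$ and $g_2=\langle\xi,\xi'\rangle$. We have
$$\|g_2\|_2^2=\mathbb E\langle\xi,K\xi\rangle=\|K\|_{\rm HS}^2,\qquad\|g_2\|_\square=\sup_{|w|\le1}\|\mathbb E[w\xi]\|^2=\beta^2 .$$
This proves the first bound, whose right side is at most $\|\Delta\|\varepsilon+\varepsilon^2$.

The error after taking square roots is at most $|\hat\theta-\theta|^{1/2}$, and also at most $|\hat\theta-\theta|/\|\Delta\|$. Use the former if $\|\Delta\|\le\varepsilon$ and the latter otherwise. ∎

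### A.3 Proofs of Concentration Results

Throughout, $1/n\le4B/N$ and $1/n'\le4B/M$. Each outlier affects at most one line.

*Proof of Theorem 2.* The vectors $Z_a$ have mean $\Delta$ and covariance $K=\Sigma_P/n+\Sigma_Q/n'\preceq4B\Gamma$. Hence
$$\mathbb E|\langle\Delta,\xi\rangle|\le\sqrt{4B\langle\Delta,\Gamma\Delta\rangle},\qquad\beta^2\le4B\|\Gamma\|,\qquad\|K\|_{\rm HS}/\sqrt B\le4\sqrt B\|\Gamma\|_{\rm HS}.$$
Since $B\asymp u$, Lemma 4 gives both claims. ∎

*Proof of Theorem 3.* Let $\zeta_a$ be the $a$-th block. Then $G$ has the form in Lemma 3, with $g_1,g_2$ the block averages of $h_1,h_2$.

The map $Uf=n^{-1/2}\sum_{i\le n}f(z_i)$ is an isometry on centred square-integrable functions. We have $g_1=Uh_1/\sqrt n$. If $T$ is the operator of $h_2$, then the operator of $g_2$ is $UTU^*/n$. Therefore
$$\|g_1\|_1\le\|h_1\|_2/\sqrt n,\qquad\|g_2\|_2=\|h_2\|_2/n,\qquad\|g_2\|_\square\le\|h_2\|_{\rm op}/n .$$
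Substituting into Lemma 3 proves the theorem. ∎

*Proof of Theorem 4.* The estimator now has parameter $10u$, so $B=2\cdot10^5u$ and $1/n\lesssim\eta$. For the analysis only, replace the feature of each $x_i$ by $\mu_P+Y_R(x_i)$, where $Y_R=Y\mathbb 1\{\|Y\|\le R\}$. If $M<\infty$, treat the second sample in the same way, using (3) for $Q$ and $M$.

**Number of changes.** It is a sum of independent indicators with mean at most $2u+u$. By the exponential Markov inequality, it exceeds $9u$ with probability at most $e^{3u(e-1)-9u}\le e^{-3u}$. Otherwise the observed matrix, outliers included, differs from the modified one in at most $10u$ lines. Lemma 4 thus applies to the modified features, with total failure probability at most $e^{-3u}+e^{-10u}\le e^{-u}$.

It remains to bound the bias and $\varepsilon$. The two samples contribute additively to the mean, to $K$, and to the bound on $\beta$. It suffices to treat the first.

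**Bias.** The function $\frac12\frac{d\tilde P}{dP}\mathbb 1\{\|Y\|>R\}$ is admissible. So the modification moves the mean by at most $2\omega$.

**Hilbert–Schmidt term.** Under $\tilde P$, the covariance of $Y_R$ is $\preceq2\mathbb E_P[Y_R\otimes Y_R]$. Its contribution to $\|K\|_{\rm HS}/\sqrt B$ is at most $2H/(n\sqrt B)\lesssim H\sqrt u/N$.

**The term $\beta$.** If $\omega=0$, then $Y=0$ almost surely, so assume $\omega>0$. Fix a unit vector $v$ and put
$$X=|\langle v,Y\rangle|,\qquad\kappa=\omega/\eta,\qquad f=\min(X/\kappa,1).$$
Every admissible $f'$ satisfies $\mathbb E_P[f'X]\le\omega$, because $f'\operatorname{sign}\langle v,Y\rangle$ is admissible too.

We claim that $f$ is admissible. If not, $f'=f\sqrt{\eta/\mathbb E_Pf^2}$ is admissible. Since $fX\ge\kappa f^2$, we get $\mathbb E_P[f'X]\ge\kappa\sqrt{\eta\,\mathbb E_Pf^2}>\omega$, a contradiction. It follows that
$$\mathbb E_P[X^2\mathbb 1\{X\le\kappa\}]\le\kappa^2\eta=\omega^2/\eta,\qquad\mathbb E_P[X\mathbb 1\{X>\kappa\}]\le\mathbb E_P[fX]\le\omega .$$

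Split $\langle v,Y_R\rangle$ according to whether $X\le\kappa$. Bound the centred block average of the first part in $L^2$, and that of the second part in $L^1$. Since $\tilde P\le2P$, the contribution to $\beta$ is at most $\omega\sqrt{2/(\eta n)}+4\omega\lesssim\omega$. ∎

### A.4 Proofs of the Lower Bounds

*Proof of Theorem 5.* Write $Y=Y_Q$. For $|f|\le1$, let $P_f=\big(1+(f-\mathbb E_Qf)/10\big)Q$. This is a distribution with $P_f\le2Q$ and $\operatorname{MMD}(P_f,Q)=\|\mathbb E_Q[fY]\|/10$. Suppose some estimator achieves accuracy $t$ in the definition of $\mathcal R_{N,u}(Q)$.

**Step 1: reduction to testing.** We claim that no random function $f$ with $|f|\le1$ can satisfy both
$$\Pr\big(\|\mathbb E_Q[fY]\|>20t\big)\ge\tfrac1{120},\qquad\mathbb E\exp\big(1.01N\operatorname{Cov}_Q(f,f')\big)\le e^{5u},\tag{5}$$
where $f'$ is an independent copy of $f$.

Take the median of $101$ independent runs of the estimator. It uses $101N$ observations and fails with probability at most $2^{101}e^{-51u}\le e^{-15u}$, since $u\ge2$. Let $\mathcal E$ be the event that this median exceeds $t$. Then $Q^{101N}(\mathcal E)\le e^{-15u}$.

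Under the mixture $\mathbb EP_f^{101N}$, the first part of (5) gives $\mathcal E$ probability at least $1/121$. The likelihood ratio of this mixture has second moment $\mathbb E\big(1+\operatorname{Cov}_Q(f,f')/100\big)^{101N}\le e^{5u}$. Cauchy–Schwarz gives $1/121\le e^{-5u}$, which is false. This proves the claim.

A deterministic admissible $f$ satisfies the second part of (5). Hence
$$t\ge\omega/20.\tag{6}$$

**Step 2: a bounded random perturbation.** Assume $H>0$ and put
$$a=\min\Big\{1/R,\ \big(\sqrt u/(10NH)\big)^{1/2}\Big\}.$$
We must show $t\gtrsim aH$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathbb E_Q[Y_R\otimes Y_R]$. Choose a finite-rank projection $\Pi$ onto eigenvectors as follows.

- *Case 1:* $\sum_{j\le u}\lambda_j^2\ge H^2/2$. Use the indices $j\le u$.
- *Case 2:* otherwise. Use finitely many indices $j>u$ whose squared eigenvalues sum to at least $H^2/2$.

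Let $V=\Pi Y_R$, $S=\mathbb E_Q[VV^\top]$ and $H_0=\|S\|_{\rm HS}\in[H/\sqrt2,H]$. In Case 1, $\operatorname{tr}S\le\sqrt uH$. In Case 2, $\|S\|\le H/\sqrt u$.

We shall use that
$$\|\mathbb E_Q[wVV^\top]\|_{\rm HS}\le H_0\quad\text{whenever }|w|\le1.\tag{7}$$
Indeed, this matrix $S_w$ satisfies $-S\preceq S_w\preceq S$, so $\operatorname{tr}[(S-S_w)(S+S_w)]\ge0$.

For a standard Gaussian vector $\gamma$ in the range of $\Pi$, define
$$f_\gamma=\sin(a\langle\gamma,V\rangle),\qquad\Psi(\gamma)=\mathbb E_Q[f_\gamma V]=\Pi\,\mathbb E_Q[f_\gamma Y].$$
The last equality holds because $f_\gamma=0$ when $\|Y\|>R$.

**Step 3: the perturbation moves the embedding.** Gaussian integration by parts and $a\|V\|\le1$ give
$$\mathbb E\langle\Psi(\gamma),S\gamma\rangle=a\,\mathbb E_Q\big[\langle V,SV\rangle e^{-a^2\|V\|^2/2}\big]\ge0.6\,aH_0^2 .$$
The map $\Psi$ is odd, and by (7) its Jacobian has Hilbert–Schmidt norm at most $aH_0$. The Poincaré inequality (Theorem B4) gives $\mathbb E\|\Psi\|^2\le a^2H_0^2$. Also $\mathbb E\|S\gamma\|^2=H_0^2$ and $\mathbb E\|S\gamma\|^4\le3H_0^4$.

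Let $p=\Pr(\|\Psi\|>aH_0/5)$. Splitting on this event and using Hölder's inequality,
$$0.6\,aH_0^2\le0.2\,aH_0^2+aH_0^2(3p)^{1/4}.$$
Therefore
$$\Pr\big(\|\mathbb E_Q[f_\gamma Y]\|>aH_0/5\big)\ge p\ge1/120.\tag{8}$$

**Step 4: Case 1.** By rescaling, every $|f|\le1$ satisfies $\|\mathbb E_Q[fY]\|\le\omega(1+\|f\|_2/\sqrt\eta)$. Here $\mathbb E\|f_\gamma\|_2^2\le a^2\operatorname{tr}S\le\eta$. Averaging over $\gamma$ and using (8) gives $aH_0/600\le2\omega$. By (6), $t\gtrsim aH$.

**Step 5: Case 2.** Let $F(\gamma,\gamma')=\operatorname{Cov}_Q(f_\gamma,f_{\gamma'})$. Its matrix of mixed second derivatives is
$$L=a^2\big(\mathbb E_Q[ww'VV^\top]-\mathbb E_Q[wV]\,\mathbb E_Q[w'V]^\top\big),$$
where $w=\cos(a\langle\gamma,V\rangle)$ and $w'=\cos(a\langle\gamma',V\rangle)$. Both matrices in the bracket have operator norm at most $\|S\|$, and the second has rank at most one. With (7) this gives
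$$\|L\|_{\rm HS}\le2a^2H,\qquad\|L\|\le2a^2H/\sqrt u .$$

The function $F$ is odd in $\gamma$, and $\nabla_\gamma F$ is odd in $\gamma'$. We may therefore apply the Maurey–Pisier inequality (Theorem B4) in each variable in turn:
$$\mathbb Ee^{1.01NF}\le\mathbb E\exp(\nu\,\tilde\gamma^\top L\tilde\gamma'),\qquad\nu=1.01N\pi^2/4\le2.5N.$$
Here $\tilde\gamma,\tilde\gamma'$ are further independent standard Gaussian vectors. The choice of $a$ gives $\nu\|L\|\le1/2$ and $\nu^2\|L\|_{\rm HS}^2\le u/4$.

Conditionally on $L$, with singular values $s_j$, the last expectation equals
$$\prod_j(1-\nu^2s_j^2)^{-1/2}\le\exp(\nu^2\|L\|_{\rm HS}^2)\le e^{u/4}.$$
So $f_\gamma$ satisfies the second part of (5). By Step 1 and (8), $20t>aH_0/5$. This proves the lower bound.

For the last assertion, $NH\ge\sqrt uR^2$ says that the minimum is attained by its first entry. The matching upper bound is Theorem 4. ∎

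*Proof of Theorem 6.* Let $p=\max(\sqrt{du},u)/(4N)$. An observation is $0$ with probability $1-p$. Otherwise it is $\pm\sqrt{\lambda d/p}\,e_J$, where $J$ is uniform on $\{1,\dots,d\}$.

Under $P_0$ the sign is an independent fair sign. Under $P_{\mathbf s}$, for $\mathbf s\in\{\pm1\}^d$, it equals $\mathbf s_J$. All these laws have second-moment matrix $\lambda I_d$. Their MMD to $Q$ is $0$ for $P_0$ and $\sqrt{p\lambda}$ for $P_{\mathbf s}$.

Call a nonzero observation a *repeat* if its index $J$ occurred earlier. The expected number of repeats is at most $\min\{pN,(pN)^2/(2d)\}\le u/4$. With probability at least $3/4$ there are at most $u$ repeats, and the adversary then sets them all to zero.

This event does not depend on the signs. On it, the surviving signs are independent and fair, both under $P_0$ and under $P_{\mathbf s}$ with uniformly random $\mathbf s$. The two laws of the corrupted sample are thus within total variation distance $1/4$. Under one of them, the error is at least $\sqrt{p\lambda}/2$ with probability at least $3/8$. ∎

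### A.5 Proof of the Rates for the Exponential Kernel

*Proof of Theorem 7.* After rescaling, $Q=\mathcal N(0,1)$ and $k(x,y)=e^{rxy}$. In this proof constants may depend on $r$, and $\eta$ is small.

Define $t$ by $Q(|x|>t)=\eta$, so that $t\asymp\sqrt\ell$ and $e^{-t^2/2}\asymp\eta\sqrt\ell$. Since $\|Y(x)\|$ is within $\|\mu_Q\|$ of $e^{rx^2/2}$,
$$R=e^{rt^2/2}+O(1)\asymp(\eta\sqrt\ell)^{-r}.$$
For every $r$, the admissible function $\sqrt\eta\operatorname{sign}(x)$ shows that $\omega\gtrsim\sqrt\eta$. We now evaluate the bounds of Theorems 4 and 5.

**Case $r<1/2$.** Here $\operatorname{tr}\Sigma_Q<\infty$. Hence $\omega\lesssim\sqrt\eta$ and $H\lesssim1$, so $\rho_{N,u}(Q)\asymp\omega\asymp\sqrt\eta$.

**Case $r>1/2$.** The tail $Q(\|Y\|>s)$ is asymptotic to a constant times $s^{-1/r}(\log s)^{-1/2}$, and $1<1/r<2$. Integrating it gives
$$\mathbb E[\|Y\|\mathbb 1\{\|Y\|>R\}]\lesssim R\eta,\qquad\mathbb E\|Y_R\|^2\lesssim R^2\eta .$$
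Hence $\omega\lesssim R\eta$ and $H\lesssim R^2\eta$, so $\rho_{N,u}(Q)\lesssim R\eta$.

Conversely, take $f=\mathbb 1\{x>t\}$ and pair $\mathbb E[fY]$ with the unit vector $e^{-rt^2/2}\varphi(t)$. This gives $\omega\ge(e^{rt^2/2}-\|\mu_Q\|)\eta/2\gtrsim R\eta$. The rate is therefore $R\eta\asymp\eta^{1-r}\ell^{-r/2}$.

**Case $r=1/2$.** For bounded $f$, put $\tilde f(x)=f(x)e^{-x^2/4}$. Young's convolution inequality gives
$$\|\mathbb E[f\varphi]\|^2=\frac1{2\pi}\iint\tilde f(x)\tilde f(y)e^{-(x-y)^2/4}\,dx\,dy\lesssim\mathbb Ef^2 .$$
Hence $\omega\asymp\sqrt\eta$.

The set $\mathcal A=\{\|Y\|\le R\}$ contains $[-t+1,t-1]$ and is contained in $[-t-1,t+1]$. The number $H$ is the $L^2(Q\otimes Q)$ norm of the centred kernel on $\mathcal A^2$. Centring changes this norm by $O(1)$, because $\mu_Q(x)=e^{x^2/8}$ lies in $L^2(Q)$. Moreover,
$$\iint_{\mathcal A^2}k^2\,dQ\,dQ=\frac1{2\pi}\iint_{\mathcal A^2}e^{-(x-y)^2/2}\,dx\,dy\asymp t .$$
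Thus $H\asymp\ell^{1/4}$. Finally, $\sqrt uR^2/N\le R^2\eta\asymp\ell^{-1/2}$, which is below $H$ for small $\eta$. Theorem 5 gives $\mathcal R_{N,u}(Q)\asymp\sqrt\eta+(\ell^{1/4}\sqrt u/N)^{1/2}$. ∎

## B EXTERNAL STATEMENTS

**Theorem B1 (Symmetrization and contraction; Ledoux and Talagrand, 1991, Chapters 4 and 6).** Let $\zeta_1,\dots,\zeta_B$ be i.i.d., let $\epsilon_j$ be independent fair signs, and let $\mathcal F$ be a countable class of integrable functions. Then
$$\mathbb E\sup_{f\in\mathcal F}\sum_j|f(\zeta_j)|\le B\sup_{f\in\mathcal F}\|f\|_1+2\,\mathbb E\sup_{f\in\mathcal F}\sum_j\epsilon_jf(\zeta_j).$$

**Theorem B2 (Grothendieck factorization; Pisier, 2012).** For every real matrix $W$ there are probability vectors $p,q$ such that, for all $\mathbf x,\mathbf y$,
$$|\mathbf x^\top W\mathbf y|\le2\|W\|_{\infty\to1}\Big(\sum_ip_i\mathbf x_i^2\Big)^{1/2}\Big(\sum_jq_j\mathbf y_j^2\Big)^{1/2}.$$

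**Theorem B3 (Bounded differences; McDiarmid, 1989).** Let $D$ be a function of $n$ independent variables that changes by at most one when one variable changes. Then $\Pr(\pm(D-\mathbb ED)\ge t)\le e^{-2t^2/n}$ for each sign and all $t\ge0$.

**Theorem B4 (Gaussian Poincaré and Maurey–Pisier inequalities; Boucheron et al., 2013; Pisier, 1986).** Let $\gamma,\tilde\gamma$ be independent standard Gaussian vectors. Let $F$ be real-valued, smooth and Lipschitz, with $\mathbb EF(\gamma)=0$. Then $\mathbb EF(\gamma)^2\le\mathbb E\|\nabla F(\gamma)\|^2$, and for every convex $\Phi$,
$$\mathbb E\Phi(F(\gamma))\le\mathbb E\Phi\big(\tfrac\pi2\langle\nabla F(\gamma),\tilde\gamma\rangle\big).$$
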